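# A SHORT PROOF OF THE SPECTRAL GAP BOUND FOR PARALLEL TEMPERING ON MULTIMODAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the lower bound of Woodard, Schmidler and Huber on the spectral gap of parallel tempering. The setting is theirs: reversible updates at each level, Metropolis swaps between adjacent levels, and a finite partition of a general state space into sets having positive probability at every level. The proof needs neither a Markov chain decomposition theorem nor a count of canonical paths. It also yields a stronger bound, in which the number of levels enters with exponent $-3$ instead of $-4$. An example shows that this exponent cannot be improved in general.

**1. Introduction.** Parallel tempering [6] samples from a multimodal distribution by running $N+1$ Markov chains at different temperatures and letting neighboring chains exchange their states. The hottest chain is meant to move between the modes, and the exchanges are meant to pass this movement on to the colder chains.

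Madras and Zheng [10] proved that this mechanism works for two symmetric bimodal examples. Woodard, Schmidler and Huber [14, Theorem 3.1] obtained a general result. Given a partition of the state space into $J$ sets, they bound the spectral gap below using four quantities: the mixing inside the sets, the mixing of the hottest chain among the sets, an overlap $\delta$ between adjacent levels, and a number $\gamma$ that limits how much probability a set can gain as the temperature falls.

The proof in [14] begins with the decomposition theorem of Caracciolo, Pelissetto and Sokal [1], published by Madras and Randall [9]. This reduces the problem to a chain on *signatures*, which record the partition element occupied at each level. That chain is compared with two auxiliary chains in turn, the second time by the path method of Diaconis and Saloff-Coste [2]. The paths have seven stages and use the heaviest mode as a placeholder. Their weights and their congestion are estimated stage by stage.

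Lee and Shen [8] keep this reduction and substitute recursively defined paths. They replace the factor $\gamma^{J+3}$ of [14] by $\gamma^{O(\log N)}$, at the cost of a larger power of $N$. Their bound and the one proved here are not comparable. Son [12] applies the theorem of [14] to low-temperature Gibbs measures. Dong and Tong [3] and Rudzis [11] obtain spectral gap bounds under different hypotheses, phrased in terms of mixture structure and of the partition function, respectively.

We prove the theorem of [14] in full by means of two observations. The first is that averaging a function over the states with a given signature increases its Dirichlet form by a controlled factor. This is essentially the triangle inequality, and it takes the place of the decomposition theorem. The second concerns the resampling of one entry of the signature. We insert an *independent copy* of that entry at the hottest level and carry it up until it is next to the original. The two are exchangeable, so the estimate for carrying the original back down follows by symmetry. A single density bound covers every step, and no auxiliary chains, placeholder mode or congestion count are needed.

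Several ingredients come from earlier work. Signatures are from [10]. Routing a resampling through the hottest level, and bounding the resulting product of probability ratios by $\gamma^{-J}$, are ideas from [14]. Telescoping along transpositions is the idea behind [2], and is familiar for exclusion processes as the moving particle argument. Direct use of the law of total variance in decomposition arguments appears in Jerrum, Son, Tetali and Vigoda [7] and, for simulated tempering, in Ge, Lee and Risteski [5]. We also use the Efron–Stein inequality [4, 13], whose short proof is included.

**2. Preliminaries.** Let $P$ be a transition kernel that is reversible with respect to a probability measure $\mu$. For $f\in L_2(\mu)$, the Dirichlet form is

$$
(1)\qquad \mathcal E_P(f)=(f,(I-P)f)_\mu=\frac12\iint (f(x)-f(y))^2\,\mu(dx)P(x,dy).
$$

The spectral gap $\mathbf{Gap}(P)$ is the infimum of $\mathcal E_P(f)/\mathrm{Var}_\mu(f)$ over $f$ of positive variance, and it lies in $[0,2]$. If there is no such $f$, we set $\mathbf{Gap}(P)=1$; any fixed value in $(0,2]$ would do. We write $\|\cdot\|$ for the $L_2$ norm of a function or of a random variable.

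2.1. *Restriction and projection.* If $\mu(A)>0$, the restriction $P|_A$ is the kernel on $A$ that follows $P$ but rejects moves leaving $A$. It is reversible with respect to $\mu(\cdot\mid A)$. Given a partition $\{A_1,\dots,A_J\}$ into sets of positive probability, the projection of $P$ is the matrix

$$
\bar P(i,j)=\frac1{\mu(A_i)}\int_{A_i}P(x,A_j)\,\mu(dx),
$$

which is reversible with respect to the weights $\mu(A_j)$.

2.2. *The swapping chain.* Let $N\ge1$, let $\pi_0,\dots,\pi_N$ be probability densities on a measure space $(\mathcal X,\mathcal F,\lambda)$, and let $T_k$ be a $\pi_k$-reversible kernel for each level $k$. The swapping chain has states $x=(x_0,\dots,x_N)\in\mathcal X^{N+1}$ and stationary density $\pi_{\rm sc}(x)=\prod_k\pi_k(x_k)$.

It is built from $2N+1$ *elementary moves*, each reversible with respect to $\pi_{\rm sc}$. For $0\le k\le N$, the update move, also written $T_k$, applies $T_k$ to coordinate $k$. For $1\le k\le N$, the swap move $Q_k$ proposes the state $(k-1,k)x$, in which coordinates $k-1$ and $k$ are exchanged, and accepts it with probability

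$$
\rho_k(x)=\min\left\{1,\frac{\pi_k(x_{k-1})\pi_{k-1}(x_k)}{\pi_{k-1}(x_{k-1})\pi_k(x_k)}\right\}.
$$

With the holding probabilities of [14] written out, the transition kernel is

$$
P_{\rm sc}=QTQ,\qquad T=\frac12I+\frac1{2(N+1)}\sum_{k=0}^NT_k,\qquad Q=\frac12I+\frac1{2N}\sum_{k=1}^NQ_k.
$$

Parallel tempering for a target density $\pi$ is the case $\pi_k\propto\pi^{\beta_k}$ with $0\le\beta_0<\dots<\beta_N=1$.

**3. A lower bound on the spectral gap of the swapping chain.** Let $\mathcal A=\{A_1,\dots,A_J\}$ be a measurable partition of $\mathcal X$, and suppose that

$$
p_k(j)=\int_{A_j}\pi_k\,d\lambda>0\qquad\text{for all }k\text{ and }j.
$$

Let $\bar T_0$ be the projection of $T_0$ with respect to $\mathcal A$. As in [14], define

$$
\delta=\min_{|k-l|=1}\ \min_j\ \frac1{p_k(j)}\int_{A_j}\min\{\pi_k,\pi_l\}\,d\lambda,
\qquad
\gamma=\min_j\prod_{k=1}^N\min\left\{1,\frac{p_{k-1}(j)}{p_k(j)}\right\}.
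$$

THEOREM 3.1. *For the swapping chain of Section 2.2 and any partition $\mathcal A$ with all $p_k(j)>0$,*

$$
\mathbf{Gap}(P_{\rm sc})\ge\frac{\gamma^J\min\{\delta^2,\mathbf{Gap}(\bar T_0)\}}{520\,(N+1)^3}\ \min_{k,j}\mathbf{Gap}(T_k|_{A_j}).
$$

The proof is in Section 6. Since $\delta\le1$ and $\mathbf{Gap}(\bar T_0)\le2$, the minimum in the numerator is at least $\frac12\delta^2\,\mathbf{Gap}(\bar T_0)$. Since also $\gamma\le1$ and $1040<2^{12}$, we recover the main theorem of [14].

COROLLARY 3.1 (Woodard, Schmidler and Huber [14, Theorem 3.1]). *Under the same assumptions,*

$$
\mathbf{Gap}(P_{\rm sc})\ge\frac{\gamma^{J+3}\delta^2}{2^{12}(N+1)^4J^3}\ \mathbf{Gap}(\bar T_0)\ \min_{k,j}\mathbf{Gap}(T_k|_{A_j}).
$$

The bound for simulated tempering in [14] is deduced from this inequality and a comparison theorem of Zheng [15]. That deduction is unchanged, and we do not repeat it.

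**4. An example.** The exponent of $N+1$ in Theorem 3.1 cannot be improved. Let every $\pi_k$ be uniform on $\mathcal X=\{\pm1,\pm2\}$, and partition $\mathcal X$ by sign. Let $T_0$ draw uniformly from $\mathcal X$, and for $k\ge1$ let $T_k$ draw uniformly from the current partition element. For every $N$ we have $J=2$, $\gamma=\delta=\mathbf{Gap}(\bar T_0)=1$ and $\min_{k,j}\mathbf{Gap}(T_k|_{A_j})=1/2$.

The function $f(x)=\sum_kk\,\mathrm{sign}(x_k)$ has variance $\sum_kk^2\ge N^3/3$. An update leaves it unchanged, and a swap changes it by at most $2$. One step of $P_{\rm sc}$ therefore changes it by at most $4$. By (1), $\mathcal E_{P_{\rm sc}}(f)\le8$, so $\mathbf{Gap}(P_{\rm sc})\le24/N^3$.

**5. Tools for bounding variances and Dirichlet forms.** We need two standard facts.

LEMMA 5.1. *If $P$ is $\mu$-reversible and $f,h\in L_2(\mu)$, then*

$$
\mathcal E_P(h)\le2\mathcal E_P(f)+4\|f-h\|^2.
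$$

PROOF. Applying $(u+v)^2\le2u^2+2v^2$ in (1) gives both $\mathcal E_P(h)\le2\mathcal E_P(f)+2\mathcal E_P(h-f)$ and $\mathcal E_P(h-f)\le2\|h-f\|^2$. □

LEMMA 5.2. *If $\Pi_0,\dots,\Pi_m$ are commuting orthogonal projections on a Hilbert space, then for every $f$,*

$$
\|f-\Pi_0\cdots\Pi_mf\|^2\le\sum_{k=0}^m\|f-\Pi_kf\|^2.
$$

PROOF. The vector on the left is the sum of the orthogonal vectors $f-\Pi_0f$ and $\Pi_0(f-\Pi_1\cdots\Pi_mf)$. Since $\Pi_0$ is a contraction, the claim follows by induction. □

In particular, suppose that $\sigma=(\sigma_0,\dots,\sigma_N)$ has independent coordinates, and let $\sigma^{(i)}$ be $\sigma$ with $\sigma_i$ replaced by an independent copy. Taking $\Pi_i$ to be integration over coordinate $i$ gives the Efron–Stein inequality for square-integrable $F$:

$$
(2)\qquad \mathrm{Var}\,F(\sigma)\le\frac12\sum_{i=0}^N\|F(\sigma)-F(\sigma^{(i)})\|^2.
$$

**6. Proof of Theorem 3.1.**

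6.1. *Overview of the proof.* Put

$$
g=\min_{k,j}\mathbf{Gap}(T_k|_{A_j})\le2,\qquad \eta=\min\{\delta^2,\mathbf{Gap}(\bar T_0)\}\le1.
$$

We may assume that both are positive. Fix $f\in L_2(\pi_{\rm sc})$, and sum the Dirichlet forms of the elementary moves:

$$
\mathcal D(f)=\sum_{k=0}^N\mathcal E_{T_k}(f)+\sum_{k=1}^N\mathcal E_{Q_k}(f).
$$

Multiplying out $QTQ$ gives a mixture of transition kernels in which each elementary move has weight at least $1/(8(N+1))$. Hence, by (1),

$$
(3)\qquad \mathcal D(f)\le8(N+1)\,\mathcal E_{P_{\rm sc}}(f).
$$

Let $X$ have density $\pi_{\rm sc}$, and define its signature $\sigma=(\sigma_0,\dots,\sigma_N)$ by $X_k\in A_{\sigma_k}$. The $\sigma_k$ are independent, with laws $p_k$. Let $F(\sigma)=\mathbb E[f(X)\mid\sigma]$, and regard $F$ also as a function on $\mathcal X^{N+1}$. Then

$$
(4)\qquad \mathrm{Var}(f)=\|f-F\|^2+\mathrm{Var}(F).
$$

We will bound each term on the right by a multiple of $\mathcal D(f)$.

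6.2. *Bounding the effect of averaging.*

PROPOSITION 6.1. *We have $\|f-F\|^2\le\mathcal D(f)/g$ and $\mathcal D(F)\le16\,\mathcal D(f)/g$.*

PROOF. Let $\Pi_k$ average coordinate $k$ with respect to $\pi_k$ conditioned on the partition element containing $x_k$. The $\Pi_k$ are commuting orthogonal projections on $L_2(\pi_{\rm sc})$, and $F=\Pi_0\cdots\Pi_Nf$.

With the other coordinates fixed, apply the definition of $\mathbf{Gap}(T_k|_{A_j})$ on each $A_j$ and sum with weights $p_k(j)$. The weighted restricted Dirichlet forms add up to at most that of $T_k$, since they only omit the moves between different sets. Integrating over the other coordinates gives

$$
(5)\qquad \|f-\Pi_kf\|^2\le\mathcal E_{T_k}(f)/g.
$$

The first claim now follows from Lemma 5.2.

For the second, let $R$ be an elementary move, let $S$ be the set of one or two coordinates that it involves, and put $h=(\prod_{k\in S}\Pi_k)f$. The projection $\prod_{k\notin S}\Pi_k$ maps $h$ to $F$. It commutes with $R$, because the two operators involve disjoint sets of coordinates. Thus $\mathcal E_R(h)=\mathcal E_R(F)+\mathcal E_R(h-F)$. By Lemmas 5.1 and 5.2 and (5),

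$$
\mathcal E_R(F)\le\mathcal E_R(h)\le2\mathcal E_R(f)+\frac4g\sum_{k\in S}\mathcal E_{T_k}(f).
$$

Each coordinate is involved in at most three moves. Summing over $R$ gives $\mathcal D(F)\le(2+12/g)\mathcal D(f)\le16\,\mathcal D(f)/g$. □

6.3. *Bounding the variance of $F$.* We measure the effect on $F$ of resampling level $0$, and of each swap, by

$$
d_0=\|F(\sigma)-F(\sigma^{(0)})\|,\qquad d_k=\|F(\sigma)-F((k-1,k)\sigma)\|\quad(1\le k\le N).
$$

PROPOSITION 6.2. *We have $\sum_{k=0}^Nd_k^2\le2\,\mathcal D(F)/\eta$.*

PROOF. For a function that is constant on each $A_j$, the Dirichlet forms of $T_0$ and $\bar T_0$ agree. Conditioning on $\sigma_1,\dots,\sigma_N$ therefore gives $\mathcal E_{T_0}(F)\ge\frac12\mathbf{Gap}(\bar T_0)\,d_0^2$.

For $k\ge1$, put $m=\min\{\pi_{k-1},\pi_k\}$. The numerator and denominator in the definition of $\rho_k$ are both at least $m(x_{k-1})m(x_k)$, so

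$$
\pi_{k-1}(x_{k-1})\pi_k(x_k)\rho_k(x)\ge m(x_{k-1})m(x_k).
$$

Integrating over $A_{\sigma_{k-1}}\times A_{\sigma_k}$ and dividing by $p_{k-1}(\sigma_{k-1})p_k(\sigma_k)$ yields $\mathbb E[\rho_k(X)\mid\sigma]\ge\delta^2$. By (1), $\mathcal E_{Q_k}(F)\ge\frac12\delta^2d_k^2$. Adding these bounds proves the claim. □

The main step shows that the same numbers control the resampling of every level.

PROPOSITION 6.3. *For $0\le i\le N$,*

$$
\|F(\sigma)-F(\sigma^{(i)})\|\le2B,\qquad\text{where }B=\gamma^{-J/2}\sum_{k=0}^Nd_k.
$$

PROOF. The case $i=0$ is immediate, so let $i\ge1$. Let $a$ be the independent copy of $\sigma_i$ that appears in $\sigma^{(i)}$. Overwrite $\sigma_0$ with $a$ and swap it up to level $l$, obtaining

$$
W_l=(\sigma_1,\dots,\sigma_l,\,a,\,\sigma_{l+1},\dots,\sigma_N),\qquad0\le l\le i.
$$

To compare the law of $W_l$ with that of $\sigma$, put $\kappa_k=\max_jp_k(j)/p_{k-1}(j)\ge1$. Then

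$$
\kappa_1\cdots\kappa_N\le\prod_{j=1}^J\prod_{k=1}^N\max\left\{1,\frac{p_k(j)}{p_{k-1}(j)}\right\}\le\gamma^{-J}.
$$

The coordinates of $W_l$ are independent. The one at level $k<l$ has law $p_{k+1}\le\kappa_{k+1}p_k$, the one at level $l$ has law $p_i\le\kappa_{l+1}\cdots\kappa_i\,p_l$, and the one at level $k>l$ has law $p_k$. So the law of $W_l$ is at most $\gamma^{-J}$ times the law of $\sigma$. Since $W_l=(l-1,l)W_{l-1}$,

$$
\|F(W_{l-1})-F(W_l)\|\le\gamma^{-J/2}d_l,\qquad1\le l\le i.
$$

Likewise, $p_i\le\gamma^{-J}p_0$ gives $\|F(\sigma)-F(W_0)\|\le\gamma^{-J/2}d_0$. By the triangle inequality,

$$
(6)\qquad \|F(\sigma)-F(W_l)\|\le B,\qquad0\le l\le i.
$$

Now interchange $a$ and $\sigma_i$. This preserves the joint law of $(\sigma,a)$, and it turns the pair $(\sigma,W_{i-1})$ into the pair $(\sigma^{(i)},W_i)$. Hence

$$
\|F(\sigma^{(i)})-F(W_i)\|=\|F(\sigma)-F(W_{i-1})\|\le B.
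$$

Together with (6) for $l=i$, this shows that $F(\sigma)$ and $F(\sigma^{(i)})$ are both within $B$ of $F(W_i)$. □

Applying (2), Proposition 6.3, the Cauchy–Schwarz inequality and Proposition 6.2, in that order,

$$
\mathrm{Var}(F)\le2(N+1)B^2\le\frac{2(N+1)^2}{\gamma^J}\sum_{k=0}^Nd_k^2\le\frac{4(N+1)^2}{\gamma^J\eta}\,\mathcal D(F).
$$

Finally, (4), Proposition 6.1 and (3) give

$$
\mathrm{Var}(f)\le\left(1+\frac{64(N+1)^2}{\gamma^J\eta}\right)\frac{\mathcal D(f)}g\le\frac{520\,(N+1)^3}{\gamma^J\eta\,g}\,\mathcal E_{P_{\rm sc}}(f).
$$

Since $f\in L_2(\pi_{\rm sc})$ was arbitrary, Theorem 3.1 follows. □
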